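# NECESSARY AND SUFFICIENT CONDITIONS FOR STIFFNESS-INDEPENDENT CONVERGENCE OF THE MODIFIED NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the families of stiff problems on which the modified Newton method solves the equations of an implicit formula with any prescribed contraction rate, in neighborhoods of a slow curve that do not depend on the stiffness. For formulas with invertible coefficient matrix, two conditions on the Jacobian are necessary and sufficient. They require neither diagonal dominance nor a one-sided Lipschitz bound. For families $g+Pr$, with fixed $C^1$ functions $g$ and $r$, $r$ vanishing on the curve, and arbitrary constant matrices $P$, the conditions reduce to one determinant inequality. When it fails, even the first Newton correction has no uniform bound. For formulas with eigenvalues in the open right half-plane we give two applications. We find the sharp range of step size changes when the dimension is fixed and the real parts of the Jacobian's eigenvalues are bounded above. We also prove convergence, uniformly in the rate constants, for complex balanced mass-action systems near slow states in a compact set of positive concentrations.

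## 1. MOTIVATION, RESULTS, CONTEXT

**1.1. Three model problems. What separates them.** Let $r:\mathbb R^2\to\mathbb R^2$ be continuously differentiable, and consider

$$
y'=\begin{bmatrix}\lambda_1&0\\0&\lambda_2\end{bmatrix}r(y),\qquad r(0)=0,\qquad r'(0)=\begin{bmatrix}-1&2\\-2&-1\end{bmatrix},\tag{1.1}
$$

with arbitrary $\lambda_1,\lambda_2\ge0$. The Jacobian at the origin is not diagonally dominant, and no fixed norm makes its logarithmic norm bounded above for all $\lambda$. Nevertheless we shall see that the modified Newton method works near the origin, uniformly in $\lambda$.

Contrast this with a rotating problem of the kind studied by Kreiss [14]:

$$
y'=-\varepsilon^{-1}u(t)u(t)^Ty,\qquad u(t)=(\cos t,\sin t)^T.\tag{1.2}
$$

This equation is linear and dissipative. Take a backward Euler step from $0$ to $h<\pi$, with the Jacobian frozen at $t=0$, and put $s=h/\varepsilon$. Each iteration multiplies the error by a matrix with trace $-s^2\sin^2h/(1+s)$. However short the step, the iteration diverges once $\varepsilon$ is small enough.

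The third example is mass-action kinetics with a nonstiff source term,

$$
y'=g(t,y)+\sum_{j=1}^n\lambda_j\,y^{a_j}(b_j-a_j),\qquad a_j,b_j\in\mathbb Z_{\ge0}^N,\quad\lambda_j>0.\tag{1.3}
$$

Here $y^a=\prod_i y_i^{a_i}$. There may be as many time scales as reactions, and one would like a guarantee that does not involve the $\lambda_j$.

Alexander [1] proved stiffness-independent convergence when the Jacobian is essentially negative dominant and slowly varying. We determine exactly when the conclusion of his theorem holds, and use the answer to treat these three problems.

**1.2. The iteration.** Let the differential equation be $y'=f(t,y)$, $y\in\mathbb R^N$, with Jacobian $J=f_y$. Fix a real invertible $q\times q$ matrix $A$ and nodes $c_1,\dots,c_q$. A step of size $h$ from time $t$ requires a solution $Y=(y_1,\dots,y_q)$ of

$$
G(Y):=\Psi+(A\otimes hI)F(Y)-Y=0,\qquad F(Y)=\big(f(t+c_ih,y_i)\big)_{i=1}^q,\tag{1.4}
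$$

where $\Psi$ is known. Multistep formulas have $q=1$. Runge–Kutta formulas with an explicit first stage and an invertible remaining block also lead to (1.4), once that stage is absorbed in $\Psi$. Thus all the formulas treated in [1] are included.

The iteration is

$$
Y^{m+1}=\Phi(Y^m):=Y^m+M^{-1}G(Y^m).\tag{1.5}
$$

The modified Newton method uses a matrix formed at an earlier point with an earlier step size:

$$
M=I-A\otimes h_0J_0,\qquad J_0=J(t_0,y_0).\tag{1.6}
$$

**1.3. Families of problems near a slow curve.** Independence of stiffness is a property of a family $\mathcal F$ of problems. Each member comes with a norm $|\cdot|$ on $\mathbb R^N$ and a base point $(0,\bar y)$. Unless we say otherwise, $N$ and the norm may vary with the member, but all constants are common to the family. We say that $(t,y)$ is *within $d$* if $|t|<d$ and $|y-\bar y|<d$.

**Assumption 1.1.** *There are $\tau>0$ and $L\ge1$ with the following properties. Each $f$ is defined on the set $U$ of points within $\tau$, and is continuously differentiable in $y$. Each member has a curve $z$ such that*

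$$
|z(t)-\bar y|\le L|t|,\qquad |f(t,z(t))|\le L\qquad(|t|<\tau/L).\tag{1.7}
$$

This assumption is in force throughout. We call $z$ a *slow curve*. A solution through $\bar y$ with speed at most $L$ is one. To cover a whole smooth phase of a solution, take each of its points as a base point.

For stage vectors we put $|Y|=\max_i|y_i|$, and $|A|$ is the maximum absolute row sum. For $w\in\mathbb C^N$ we put $|w|=\max_\phi|\operatorname{Re}(e^{i\phi}w)|$, so that real matrices keep their operator norms. Write

$$
\bar Y=(\bar y,\dots,\bar y),\qquad \bar J=J(0,\bar y),\qquad M_h=I-A\otimes h\bar J.
$$

A step is *$\delta$-close* if $|t|<\delta$, $0<h<\delta$, and $|\Psi-\bar Y|<\delta$.

**Definition 1.1.** The family is *uniformly contractive* if for each $k\in(0,1)$ there are $\beta,\delta>0$ with the following property. Let the step be $\delta$-close, let $(t_0,y_0)$ be within $\delta$, and let $|h/h_0-1|<\delta$. Then the matrix (1.6) is invertible, (1.4) has exactly one solution $Y^*$ in $B=\{Y:|Y-\bar Y|<\beta\}$, and

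$$
\Phi(B)\subset B,\qquad |\Phi(Y)-Y^*|\le k|Y-Y^*|\quad(Y\in B).
$$

This is the conclusion of [1, Theorems 1 and 2], with balls as the neighborhoods. The two conditions that characterize it are the following.

**(R)** *There are $H,C>0$ such that $I-\alpha h\bar J$ is invertible and $|(I-\alpha h\bar J)^{-1}|\le C$ for $0<h\le H$ and every eigenvalue $\alpha$ of $A$.*

**(V)** *For each $\epsilon>0$ there are $d,C_\epsilon>0$ such that, at every $(t,y)$ within $d$, there are real matrices $E_1,E_2$ with*

$$
J(t,y)-\bar J=\bar JE_1+E_2,\qquad |E_1|\le\epsilon,\quad |E_2|\le C_\epsilon .
$$

Condition (R) concerns the resolvent on finitely many rays only. In (V) the term $E_2$ need not be small, and no Lipschitz condition is imposed.

**1.4. The main theorems.**

**Theorem 1.** *A family is uniformly contractive if and only if it satisfies* (R) *and* (V). *In that case $Y^*$ is a Lipschitz function of $\Psi$. If the norm is the maximum norm and $N$ is bounded, $J_0$ may also be a forward difference approximation with increments less than $\delta$.*

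The next theorem allows any iteration matrix, so $J_0$ and $h_0$ need not be close to the current values. Up to an arbitrarily small loss, the rate is that of the linear problem with constant matrix $\bar J$.

**Theorem 2.** *Assume* (R) *and* (V), *and let $\Gamma\ge1$ and $0<\kappa<k<1$. There are $\beta,\delta>0$ such that the following hold for every $\delta$-close step and every real invertible $M$, with $T=I-M^{-1}M_h$.*

(a) *Suppose $|T^m|\le\Gamma\kappa^m$ for all $m\ge0$. Then* (1.4) *has exactly one solution with $|Y^*-\bar Y|<\beta$, and it is a Lipschitz function of $\Psi$. If $|Y^0-\bar Y|<\beta/\Gamma$, then for all $m$*

$$
|Y^m-\bar Y|<\beta,\qquad |Y^m-Y^*|\le\Gamma k^m|Y^0-Y^*|.
$$

(b) *Conversely, let $Y^*$ be a solution with $|Y^*-\bar Y|<\beta$. If $|Y^m-Y^*|\le\Gamma\kappa^m|Y^0-Y^*|$ for all $m$ and all $Y^0$ near $Y^*$, then $|T^m|\le\Gamma k^m$ for all $m$.*

When stiffness enters through parameters, the characterization becomes algebraic. Fix $N$, the norm, $\bar y$, and a Lipschitz curve $z$ with $z(0)=\bar y$. Let $g$ and $r$ be fixed $C^1$ functions near $(0,\bar y)$, with values in $\mathbb R^N$ and $\mathbb R^n$, such that $r(t,z(t))=0$. Consider

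$$
f=g+Pr,\qquad P\in\mathcal P,\tag{1.8}
$$

where $\mathcal P$ is any set of constant real $N\times n$ matrices. Assumption 1.1 holds for small $\tau$.

We suppose that the components of $r$ are linearly independent on every neighborhood of $(0,\bar y)$. This can always be arranged by eliminating components. In particular, every family $g+\sum_j\lambda_jf_j$ with $C^1$ fields $f_j$ vanishing on the curve has the form (1.8). Put $R=r_y(0,\bar y)$.

**Theorem 3.** *For the family* (1.8) *the following are equivalent.*

(i) *The family is uniformly contractive.*

(ii) *There are $\delta,C>0$ such that, for all $\delta$-close steps and all $|Y^0-\bar Y|<\delta$, the matrix $M_h$ is invertible and the first correction satisfies $|M_h^{-1}G(Y^0)|\le C$.*

(iii) *There are $\omega,H>0$ such that, for all $P\in\mathcal P$, $0<h\le H$, and eigenvalues $\alpha$ of $A$,*

$$
|\det(I-\alpha hPR)|\ge\omega\,\det(I+h^2PP^T)^{1/2}.\tag{D}
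$$

Such a family therefore either admits every contraction rate, or admits no uniform bound on a single iteration.

Finally we return to (1.3). Regard reaction $j$ as an edge from the *complex* $a_j$ to the complex $b_j$. A vector $v\in\mathbb R^n$ of edge flows is a *circulation* if inflow equals outflow at each complex. The rate constants are *complex balanced* if $(\lambda_j\hat y^{a_j})_j$ is a circulation for some positive vector $\hat y$ [10]. Detailed balance is a special case. For a weakly reversible network of deficiency zero, all positive rate constants are complex balanced [9].

**Theorem 4.** *Fix a reaction network, a norm, constants $\tau,L$, and a compact set $\Omega\subset(0,\infty)^N$. Let $\mathcal F$ consist of all problems* (1.3) *satisfying Assumption* 1.1 *for which $\lambda$ is complex balanced, $\bar y\in\Omega$, and $|g|,|g_y|\le L$ on $U$. If the eigenvalues of $A$ have positive real parts, then $\mathcal F$ is uniformly contractive.*

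No hypothesis is placed on the Jacobian of the reaction terms, or on the sizes or ratios of the rate constants.

**1.5. Discussion.** Earlier work on (1.4) is of two kinds. One kind establishes unique solvability for dissipative problems, without reference to (1.5); see [11]. Example (1.2) shows that dissipativity alone says nothing about the iteration.

The other kind gives sufficient conditions for the iteration to converge, and the closest result is that of [1]. Under the hypotheses of that paper, its Lemmas 2.3 and 2.4 give, for $\operatorname{Re}\alpha>0$ and small $h$,

$$
|(I-\alpha h\bar J)^{-1}|\le C,\qquad |\alpha h(I-\alpha h\bar J)^{-1}(J(t,y)-\bar J)|\le C\max\{|t|,|y-\bar y|\}.
$$

The first estimate is (R), and the second implies (V) by Lemma 2.3 below. So Theorem 1 contains both main theorems of [1]. Our sufficiency proof uses $f$ only at the times $0$, $t_0$ and $t+c_ih$, and so applies also at the ends of a time interval.

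Van Dorsselaer and Spijker [7] and Spijker [17] estimated the error caused by stopping Newton-type iterations on stiff problems. Calvo, González-Pinto and Montijano [3, 4] treated Runge–Kutta equations under a bound on the logarithmic norm and a relative Lipschitz condition on $J$. The decomposition in (V) comes from this line of work; see also the affine invariant conditions of [6]. For $\operatorname{Re}\alpha>0$, a bound on the logarithmic norm implies (R), and (1.1) shows that the converse is false. More recently Jay and Sokratova [12] gave sufficient conditions for stiffness-independent contractivity that cover implicit differential equations. We treat neither implicit differential equations nor the order in $h$ of the stopping error.

The sufficiency half of Theorem 1 follows the pattern of these papers, under weaker hypotheses. Theorem 2 is a stiffness-uniform version of Ostrowski's theorem on points of attraction [15, §10.1], and uses the same device of an adapted norm. To our knowledge the necessity of (R) and (V), the equivalences of Theorem 3, and Theorem 4 are new.

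Several algebraic ideas have antecedents elsewhere. Matrices with positive principal minors go back to Fiedler and Pták [8]. Conditions imposed on all diagonal scalings occur in multiparameter singular perturbation theory [13], and products of minors occur in the injectivity test of Craciun and Feinberg [5]. Lemma 5.1 adapts to complex balance the weight-independent bound for scaled projections of Stewart [18] and Todd [19].

## 2. THE JACOBIAN AND THE ITERATION MATRIX

We first relate (R) and (V) to the matrix $M_h$, and then to determinants.

**Lemma 2.1.** (a) *If* (R) *holds, there is a constant $K$ such that, for $0<h\le H$,*

$$
|M_h^{-1}|\le K,\qquad |M_h^{-1}(A\otimes h\bar J)|\le K+1.
$$

(b) *If $M_h$ is invertible and $\alpha$ is an eigenvalue of $A$, then $I-\alpha h\bar J$ is invertible. For any real matrix $X$ with $N$ rows,*

$$
|(I-\alpha h\bar J)^{-1}|\le|M_h^{-1}|,\qquad |\alpha(I-\alpha h\bar J)^{-1}X|\le|M_h^{-1}(A\otimes X)|.
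$$

*Proof.* (a) As in [1, Lemma 2.8], reduce $A$ by a similarity to an upper triangular matrix $(d_{ij})$. This transforms $M_h$ into $\operatorname{diag}(I-d_{ii}h\bar J)\,(I-\mathcal N)$, where $\mathcal N$ is strictly block upper triangular with blocks

$$
d_{ij}(I-d_{ii}h\bar J)^{-1}h\bar J=\frac{d_{ij}}{d_{ii}}\big[(I-d_{ii}h\bar J)^{-1}-I\big].
$$

These blocks are bounded by (R), and $\mathcal N^q=0$. This gives the first bound. The second follows from $M_h^{-1}(A\otimes h\bar J)=M_h^{-1}-I$.

(b) If $Av=\alpha v$, then $M_h(v\otimes x)=v\otimes(I-\alpha h\bar J)x$ and $(A\otimes X)(v\otimes x)=v\otimes\alpha Xx$. Now use $|v\otimes x|=|x|\max_i|v_i|$. □

**Lemma 2.2.** *Assume* (R) *and* (V). *For each $\gamma>0$ there is a positive $d\le\min\{H,\tau/L\}$ such that*

$$
\Theta:=M_h^{-1}(A\otimes hI)\operatorname{diag}\big(J(t_i,y_i)-\bar J\big)_{i=1}^q
$$

*satisfies $|\Theta|\le\gamma$ whenever $0<h<d$ and all $(t_i,y_i)$ are within $d$.*

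*Proof.* Decompose each diagonal block by (V). Then

$$
\Theta=M_h^{-1}(A\otimes h\bar J)\operatorname{diag}(E_{1,i})+M_h^{-1}(A\otimes hI)\operatorname{diag}(E_{2,i}),
$$

so $|\Theta|\le(K+1)\epsilon+hK|A|C_\epsilon$. Choose first $\epsilon$ and then $d$. □

**Lemma 2.3.** *Let $X$ be a real $N\times N$ matrix, let $\alpha\ne0$ and $h>0$, and suppose $|\alpha h(I-\alpha h\bar J)^{-1}X|\le\epsilon$. Then $X=\bar JE_1+E_2$ with real matrices satisfying $|E_1|\le\epsilon$ and $|E_2|\le\epsilon/(|\alpha|h)$.*

*Proof.* With $Q=\alpha h(I-\alpha h\bar J)^{-1}X$ we have $X=-\bar JQ+Q/(\alpha h)$. Take real parts. □

**Lemma 2.4.** *Let $P$ and $R$ be real matrices of sizes $N\times n$ and $n\times N$, and suppose $I-\alpha PR$ is invertible. Put*

$$
W=\big\|(I-\alpha PR)^{-1}[\,I,\ P\,]\big\|_2,\qquad \Delta=\frac{|\det(I-\alpha PR)|}{\det(I+PP^T)^{1/2}}.
$$

*Then*

$$
W^{-N}\le\Delta\le\big(1+|\alpha|^2\|R\|_2^2\big)^{(N-1)/2}\,W^{-1}.
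$$

*Proof.* Let $Q=(I+PP^T)^{1/2}$. The matrix $O=Q^{-1}[I,P]$ has orthonormal rows. Set

$$
X=Q^{-1}(I-\alpha PR)=O\begin{bmatrix}I\\-\alpha R\end{bmatrix}.
$$

Then $|\det X|=\Delta$, and $W=\|X^{-1}O\|_2=\|X^{-1}\|_2$. The smallest singular value of $X$ is therefore $1/W$. The largest is at most $(1+|\alpha|^2\|R\|_2^2)^{1/2}$, and the product of all of them is $\Delta$. □

In the next lemma $g$, $P$ and $r$ may all vary with the member, and $r$ need not vanish anywhere.

**Lemma 2.5.** *Fix $N$, $n$ and the norm. Suppose every member has the form $f=g+Pr$ with constant $P$. Suppose that $g_y$ is uniformly bounded on $U$, that $R=r_y(0,\bar y)$ is uniformly bounded, and that the functions $r_y$ are equicontinuous at the base point. If* (D) *holds with common constants $\omega,H$, then* (R) *and* (V) *hold.*

*Proof.* Lemma 2.4, applied to $hP$, bounds $(I-\alpha hPR)^{-1}[I,hP]$ for $0<h\le H$. The matrices $I-\alpha hPR$ and $I-\alpha h\bar J$ differ by $\alpha hg_y(0,\bar y)=O(h)$. By the Neumann series there are $H',C>0$ such that

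$$
\big|(I-\alpha h\bar J)^{-1}[\,I,\ hP\,]\big|\le C\qquad(0<h\le H').\tag{2.1}
$$

This contains (R).

Now fix $\alpha$ and $h=H'$, and put $X=P(r_y(t,y)-R)$. By (2.1) and equicontinuity, $|\alpha h(I-\alpha h\bar J)^{-1}X|\le\epsilon$ at all points within some $d>0$. Apply Lemma 2.3, and add the bounded matrix $g_y(t,y)-g_y(0,\bar y)$ to $E_2$. This gives (V). □

## 3. CONVERGENCE AND ITS CONVERSE

We prove Theorem 2 first, since half of Theorem 1 is a special case. Put $C_0=1+\max_i|c_i|$.

*Proof of Theorem 2.* Let $\gamma=(k-\kappa)/(4\Gamma)$, take $d$ from Lemma 2.2, and put $\beta=d/2$. Require $LC_0\delta<\beta$.

On the convex set $\mathcal D=\{Y:|Y-\bar Y|<d\}$ we have $-G'(Y)=M_h(I-\Theta(Y))$. Here $\Theta(Y)$ is the matrix of Lemma 2.2 at the points $(t+c_ih,y_i)$. Since $M^{-1}M_h=I-T$,

$$
I-\Phi'(Y)=(I-T)(I-\Theta(Y)),\qquad|\Theta(Y)|\le\gamma.\tag{3.1}
$$

(a) Define $\|Y\|=\sup_{m\ge0}\kappa^{-m}|T^mY|$. Then $|Y|\le\|Y\|\le\Gamma|Y|$ and $\|T\|\le\kappa$. By (3.1),

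$$
\|\Phi'(Y)\|\le\kappa+2\Gamma\gamma\le k\qquad(Y\in\mathcal D).
$$

Thus $\Phi$ has Lipschitz constant $k$ on $\mathcal D$ in the new norm, and has at most one fixed point there.

Let $Z=(z(t+c_ih))_{i=1}^q$. By (1.7),

$$
|Z-\bar Y|\le LC_0\delta,\qquad |G(Z)|\le(1+LC_0+L|A|)\delta.
$$

Since $\Phi(Z)-Z=(I-T)M_h^{-1}G(Z)$, we obtain

$$
\|\Phi(\bar Y)-\bar Y\|\le\|\Phi(Z)-Z\|+2\|Z-\bar Y\|\le2\Gamma\big[K(1+LC_0+L|A|)+LC_0\big]\delta.
$$

Choose $\delta$ so that the right side is less than $(1-k)\beta$. Then $\Phi$ maps the closed ball $\|Y-\bar Y\|\le\beta$, which lies in $\mathcal D$, into its interior.

The contraction mapping theorem gives $Y^*$, together with the estimate $\|Y^m-Y^*\|\le k^m\|Y^0-Y^*\|$ for $Y^0$ in that ball. The stated bounds follow on comparing the two norms. A change $\Psi-\tilde\Psi$ in the data changes $\Phi$ by $(I-T)M_h^{-1}(\Psi-\tilde\Psi)$. Hence it changes $Y^*$ by at most $2\Gamma K|\Psi-\tilde\Psi|/(1-k)$.

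(b) Put $T_*=\Phi'(Y^*)$. The $m$th iterate of $\Phi$ has derivative $T_*^m$ at $Y^*$, so the hypothesis gives $|T_*^m|\le\Gamma\kappa^m$. Define $\|\cdot\|$ as in (a), with $T_*$ in place of $T$. By (3.1), with $\Theta=\Theta(Y^*)$,

$$
T=T_*-(I-T_*)\Theta(I-\Theta)^{-1}.
$$

Since $\gamma<1/2$, this yields $\|T\|\le\kappa+4\Gamma\gamma=k$. Therefore $|T^m|\le\Gamma k^m$. □

*Proof of Theorem 1.* Assume (R) and (V). For the matrix (1.6),

$$
M_h^{-1}M-I=\Big(1-\frac{h_0}h\Big)M_h^{-1}(A\otimes h\bar J)-\frac{h_0}h\,M_h^{-1}\big(A\otimes h(J_0-\bar J)\big).\tag{3.2}
$$

By Lemmas 2.1 and 2.2, this has norm at most $k/4$ when $\delta$ is small. Then $M$ is invertible and $|T|\le k/2$. Theorem 2(a), with $\Gamma=1$ and $\kappa=k/2$, gives all that Definition 1.1 requires, as well as the dependence on $\Psi$.

If $J_0$ is a forward difference approximation with increments $\xi_j$, then

$$
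J_0-\bar J=\sum_{j=1}^N\int_0^1\big(J(t_0,y_0+s\xi_je_j)-\bar J\big)\,ds\;e_je_j^T,
$$

where the $e_j$ are the coordinate vectors. In the maximum norm, the bound from Lemma 2.2 for the last term of (3.2) is multiplied by at most $N$. The rest of the argument is unchanged.

Conversely, let the family be uniformly contractive. Fix $k\le1/3$ and the corresponding $\delta$. Take $t=0$, $\Psi=\bar Y$, and $0<h<\delta$. The solution $Y^*\in B$ does not depend on the iteration matrix. Put $D=-G'(Y^*)$.

Differentiating $\Phi$ at $Y^*$ shows that $|I-M^{-1}D|\le k$ for every matrix $M$ allowed in Definition 1.1. In particular $D$ is invertible. One of the allowed matrices is $M_h$. Write $M_h^{-1}D=I-T_1$ and $M^{-1}D=I-T_2$. Then

$$
|M_h^{-1}M-I|=|(T_2-T_1)(I-T_2)^{-1}|\le\frac{2k}{1-k}\le3k.
$$

By Lemma 2.1(b), for every eigenvalue $\alpha$ of $A$ and all allowed $h_0$ and $J_0$,

$$
\big|\alpha(I-\alpha h\bar J)^{-1}(h\bar J-h_0J_0)\big|\le3k.\tag{3.3}
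$$

First choose $J_0=\bar J$ and $h_0=h/(1+\delta/2)$. Then (3.3) gives

$$
\big|(I-\alpha h\bar J)^{-1}-I\big|=\big|\alpha h(I-\alpha h\bar J)^{-1}\bar J\big|\le3k(2+\delta)/\delta ,
$$

which proves (R) with $H=\delta/2$.

Next choose $h_0=h=\delta/2$, and let $(t_0,y_0)$ be any point within $\delta$. Lemma 2.3 and (3.3) give

$$
J(t_0,y_0)-\bar J=\bar JE_1+E_2,\qquad |E_1|\le3k,\qquad|E_2|\le6k/(|\alpha|\delta).
$$

Since $k$ can be arbitrarily small, (V) follows. □

*Proof of Theorem 3.* Lemma 2.5 and Theorem 1 show that (iii) implies (i). The inclusion $\Phi(B)\subset B$, with $M=M_h$, shows that (i) implies (ii).

Assume (ii), with $\delta$ so small that all the points used below lie in $U$. Varying $\Psi$ alone gives $|M_h^{-1}|\le2C/\delta$.

By linear independence there are points $(t_l,x_l)$, $l=1,\dots,n$, within $\delta/(2L)$, at which the values of $r$ form a basis of $\mathbb R^n$. Let $h<\delta/(2C_0)$. Fix $i$ and $l$, and start the step at $t=t_l-c_ih$. This step is $\delta$-close when $\Psi=\bar Y$.

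Consider two starting vectors that agree with $\bar Y$ except in the $i$th block, where one has $x_l$ and the other has $z(t_l)$. Since $r(t_l,z(t_l))=0$, their residuals differ by

$$
(A\otimes hP)\big(e_i\otimes r(t_l,x_l)\big)+w,
$$

where $w$ is bounded independently of $P$ and $h$. By (ii) and the bound on $M_h^{-1}$, the matrix $M_h^{-1}(A\otimes hP)$ is uniformly bounded on each vector $e_i\otimes r(t_l,x_l)$. These vectors form a fixed basis of $\mathbb R^{qn}$, so the matrix itself is uniformly bounded.

Lemma 2.1(b) now gives (2.1). For small $h$, the Neumann series allows us to replace $\bar J$ by $PR$ in that estimate. The left inequality of Lemma 2.4 then gives (D). □

## 4. CONSEQUENCES FOR CODES

A code must decide how far the step size may change before it refactors $M$. The results of [1] allow a sufficiently small relative change, and linear test equations suggest that much more is possible; cf. [2, 16]. Theorem 2 gives the sharp range for nonlinear problems.

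**Corollary 4.1.** *Let $\mathcal F$ be uniformly contractive, with $N$ and the norm fixed. Suppose the eigenvalues of $\bar J$ have real parts at most $L$, and those of $A$ have positive real parts. Put*

$$
\eta_A=\min_\alpha\frac{\operatorname{Re}\alpha}{|\alpha|},
$$

*the minimum being over the eigenvalues of $A$. Let $0\le\eta<\eta_A$ and $\eta/\eta_A<k<1$. Then there are $\Gamma,\beta,\delta$ such that the conclusion of Theorem* 2(a) *holds for the matrix* (1.6) *whenever the step is $\delta$-close, $(t_0,y_0)$ is within $\delta$, and $|h/h_0-1|\le\eta$.*

*The number $\eta_A$ cannot be increased, even for constant, strictly diagonally dominant Jacobians.*

*Proof.* Since $\eta<1$, the step size $h_0$ is small with $\delta$. Put $\theta=h/h_0$ and

$$
T_0=I-M_{h_0}^{-1}M_h=(\theta-1)M_{h_0}^{-1}(A\otimes h_0\bar J).
$$

Then $|T_0|\le K+1$. The eigenvalues of $T_0$ are

$$
(\theta-1)\frac{\alpha\zeta}{1-\alpha\zeta},\tag{4.1}
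$$

where $\zeta$ runs through the eigenvalues of $h_0\bar J$. If $|\zeta|\le h_0^{1/4}$, then (4.1) is $O(h_0^{1/4})$. Otherwise $\operatorname{Re}(1/\zeta)\le Lh_0^{1/2}$, and the modulus of (4.1) is

$$
\frac{|\theta-1|\,|\alpha|}{|1/\zeta-\alpha|}\le\frac{\eta|\alpha|}{\operatorname{Re}\alpha-Lh_0^{1/2}}.
$$

Fix $\eta/\eta_A<\kappa_1<\kappa<k$. For small $\delta$, the matrix $T_0$ lies in the compact set of matrices with norm at most $K+1$ and spectral radius at most $\kappa_1$. On a small closed neighborhood of this set all spectral radii are less than $\kappa$. Cauchy's formula on the circle of radius $\kappa$ then gives one constant $\Gamma\ge1$ such that $|X^m|\le\Gamma\kappa^m$ throughout that neighborhood.

Finally, $M=M_{h_0}(I-\Theta_0)$, where $|\Theta_0|$ tends to zero with $\delta$ by Lemma 2.2. So $M$ is invertible, and $T=I-(I-\Theta_0)^{-1}(I-T_0)$ lies in the neighborhood when $\delta$ is small. Theorem 2(a) applies.

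For sharpness, fix $\theta>0$ with $|\theta-1|>\eta_A$, and let $\alpha$ attain the minimum. Take $J=s(\varrho\Pi-I)$, where $\Pi$ is the cyclic permutation matrix of order $N$, $0<\varrho<1$, and $s\ge1$. The arguments of its eigenvalues $s(\varrho e^{\pm2\pi i/N}-1)$ approach $\pm\pi/2$ as $\varrho\to1$ and then $N\to\infty$. We can therefore fix $N$, $\varrho$ and the product $sh_0$ so that some $1/\zeta$ is as close as we wish to $i\operatorname{Im}\alpha$. Then (4.1) has modulus greater than $1$. For every small $h_0$, the iteration thus diverges on some member of this one-parameter family. □

The spectral hypothesis holds in the setting of [1], by Gershgorin's theorem. For multistep formulas, and for diagonally implicit formulas with positive diagonal, the range is $0<h/h_0<2$. For the two-stage Radau IIA formula, $A^{-1}$ has eigenvalues $2\pm i\sqrt2$, and the range is $|h/h_0-1|<\sqrt{2/3}$.

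We next ask for which problems a code may rely on a frozen Jacobian at all. In two common situations, (D) is a finite test.

**Corollary 4.2.** *Let $f=g+\varepsilon^{-1}f_1$, $0<\varepsilon\le1$, where $g$ and $f_1$ are $C^1$ and $f_1(t,z(t))=0$ on a Lipschitz curve through the base point. Let $\mathcal E$ be the smallest subspace that contains all values of $f_1$ on some neighborhood of $(0,\bar y)$. The family is uniformly contractive if and only if*

$$
\alpha\nu\notin[0,\infty)
$$

*for every eigenvalue $\alpha$ of $A$ and every eigenvalue $\nu$ of the restriction of $\partial_yf_1(0,\bar y)$ to $\mathcal E$.*

*Proof.* Let the columns of $S$ be an orthonormal basis of $\mathcal E$. Take $r=S^Tf_1$ and $P=\varepsilon^{-1}S$. The components of $r$ are linearly independent by the minimality of $\mathcal E$, and the restriction has matrix $RS$. With $s=h/\varepsilon$, the quotient of the determinants in (D) is

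$$
\prod_\nu\frac{|1-s\alpha\nu|}{(1+s^2)^{1/2}},\qquad0<s<\infty.
$$

Each factor is bounded above. A factor is bounded away from zero exactly when $\alpha\nu\notin[0,\infty)$. □

In particular, the rank of $\partial_yf_1(0,\bar y)$ must equal $\dim\mathcal E$. Uniform contraction therefore forces the system to take the standard singular perturbation form, with a nonsingular fast block, after a *constant linear* change of variables.

**Corollary 4.3.** *In* (1.8) *let $P=S\operatorname{diag}(\lambda)$, where $S$ is fixed and $\lambda$ ranges over $[0,\infty)^n$. Suppose the eigenvalues of $A$ are real and positive. The family is uniformly contractive if and only if*

$$
\det(-R_{\mathcal I}S_{\mathcal I})>0
$$

*for every index set $\mathcal I$ for which the columns $S_{\mathcal I}$ are linearly independent. Here $R_{\mathcal I}$ consists of the corresponding rows of $R$.*

*Proof.* Put $x_j=h\lambda_j$ and $x_{\mathcal I}=\prod_{j\in\mathcal I}x_j$. Expansion in principal minors gives

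$$
\det(I-\alpha hPR)=\sum_{\mathcal I}\alpha^{|\mathcal I|}x_{\mathcal I}\det(-R_{\mathcal I}S_{\mathcal I}),\qquad
\det(I+h^2PP^T)=\sum_{\mathcal I}x_{\mathcal I}^2\det(S_{\mathcal I}^TS_{\mathcal I}).\tag{4.2}
$$

The empty set contributes $1$ to each sum, and dependent sets contribute nothing. The sign condition therefore implies (D).

Conversely, assume (D). The first polynomial has no zero for $x\ge0$ and equals $1$ at $x=0$, so it is positive there. Given an independent set $\mathcal I$, put $x_j=s$ for $j\in\mathcal I$ and $x_j=0$ otherwise. Letting $s\to\infty$ in (D) gives

$$
\alpha^{|\mathcal I|}\det(-R_{\mathcal I}S_{\mathcal I})\ge\omega\det(S_{\mathcal I}^TS_{\mathcal I})^{1/2}>0.\qquad\square
$$

The case $S=I$ is that of separately scaled equations. For these formulas, the exact replacement for diagonal dominance is that all principal minors of $-R$ be positive.

## 5. THE MODEL PROBLEMS REVISITED

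For (1.1), put $R=r'(0)$ and $x_j=h\lambda_j$. Then

$$
\alpha^{-1}\det(I-\alpha hPR)=\alpha^{-1}+x_1+x_2+5\alpha x_1x_2 .
$$

If $\operatorname{Re}\alpha>0$, the real part is at least a positive multiple of $(1+x_1)(1+x_2)$. So (D) holds, and the family is uniformly contractive for every $A$ with spectrum in the open right half-plane.

Suppose that in some fixed norm the logarithmic norm of $\operatorname{diag}(\lambda)R$ were bounded above for all $\lambda\ge0$. By homogeneity it would be nonpositive. The limits of $\exp(s\,e_je_j^TR)$ as $s\to\infty$, namely

$$
\begin{bmatrix}0&2\\0&1\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}1&0\\-2&0\end{bmatrix},
$$

would then have norm at most $1$. But their product has the eigenvalue $-4$. This proves the claim made in §1.1.

For (1.2), the values of $f_1=-uu^Ty$ span $\mathbb R^2$ on every neighborhood of $(0,0)$, while its Jacobian has rank one. By Corollary 4.2, the failure seen with the backward Euler formula is shared by every formula with invertible $A$. By Theorem 3, even the first correction has no uniform bound.

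It remains to treat (1.3). Let $S$ have the columns $s_j=b_j-a_j$. The main step is to show that, at a slow state, the reaction fluxes differ from a circulation by a bounded amount, however large the fluxes are.

**Lemma 5.1.** *There is a constant $\chi$, depending only on the network and the norm, with the following property. For all complex balanced $\lambda$ and all positive $y$, the flux $v_j=\lambda_jy^{a_j}$ can be written as $v=v^\circ+w$, where $v^\circ\ge0$ is a circulation and $0\le w_j\le\chi|Sv|$.*

*Proof.* Let $\hat v_j=\lambda_j\hat y^{a_j}$ be a circulation. For each complex $a$ put $\phi(a)=\sum_ia_i\log(y_i/\hat y_i)$, so that $v_j=\hat v_je^{\phi(a_j)}$. Let $x(a)$ be the outflow minus the inflow of $v$ at $a$. Then

$$
\sum_ax(a)=0,\qquad\sum_ax(a)\,a=-Sv.
$$

For a set $\mathcal T$ of complexes write $x(\mathcal T)=\sum_{a\in\mathcal T}x(a)$. Call $\mathcal T$ an *upper set* if, for some $\sigma$, we have $\phi\ge\sigma$ on $\mathcal T$ and $\phi\le\sigma$ off $\mathcal T$. Edges leaving such a set have $v_j\ge e^\sigma\hat v_j$, and edges entering it have $v_j\le e^\sigma\hat v_j$. Since $\hat v$ is a circulation, $x(\mathcal T)\ge0$.

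Thus $x$ belongs to the closed cone $\mathcal C$ of all real functions $\xi$ on the complexes that have total sum zero and satisfy $\xi(\mathcal T)\ge0$ on every upper set. We claim that the linear map $\xi\mapsto\sum_a\xi(a)a$ vanishes on $\mathcal C$ only at $\xi=0$.

Suppose it vanishes at $\xi\in\mathcal C$. Since $\phi$ is linear,

$$
0=\sum_a\xi(a)\phi(a)=\int_{\min\phi}^\infty\xi(\{\phi>\sigma\})\,d\sigma .
$$

The integrand is a nonnegative, right-continuous step function. Hence $\xi(\{\phi>\sigma\})=0$ for every $\sigma$. For any complex $a$, the set $\{\phi>\phi(a)\}\cup\{a\}$ is an upper set, so $\xi(a)\ge0$. The total sum is zero, and therefore $\xi=0$.

Compactness of the unit sphere in $\mathcal C$ now gives $\sum_a|x(a)|\le\chi|Sv|$. The cone depends only on the collection of upper sets, and there are finitely many such collections. One constant $\chi$ therefore serves for all $\lambda$ and $y$.

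Finally, subtract flows around directed cycles from $v$ until the remainder $w\ge0$ has acyclic support. This does not change $x$, and $v^\circ=v-w$ is a nonnegative circulation. Order the complexes so that every edge with $w_j>0$ points forward. Each such edge leaves an initial segment $\mathcal T$ of this order, and no flow of $w$ enters $\mathcal T$. Hence $w_j\le x(\mathcal T)\le\chi|Sv|$. □

*Proof of Theorem 4.* Let $v$ be the flux at $\bar y$. By (1.7) at $t=0$, we have $|Sv|\le2L$. Lemma 5.1 gives $v=v^\circ+w$ with $w$ uniformly bounded. Put $r_j(y)=y^{a_j}/\bar y^{a_j}$. Then

$$
f=\tilde g+Pr,\qquad\tilde g=g+S\operatorname{diag}(w)\,r,\qquad P=S\operatorname{diag}(v^\circ).
$$

Because $\bar y\in\Omega$, the first and second derivatives of $r$ are uniformly bounded on $U$, and so is $\tilde g_y$. By Lemma 2.5 and Theorem 1, it suffices to verify (D).

Let $\Lambda=\operatorname{diag}(\bar y)$. The $j$th row of $R$ is $a_j^T\Lambda^{-1}$, so

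$$
PR=-X\Lambda^{-1},\qquad X=\sum_jv_j^\circ(a_j-b_j)a_j^T .
$$

Since $v^\circ$ is a circulation, $\sum_jv_j^\circ a_ja_j^T=\sum_jv_j^\circ b_jb_j^T$. Consequently

$$
X+X^T=\sum_jv_j^\circ s_js_j^T=S\operatorname{diag}(v^\circ)S^T.
$$

Now $I-\alpha hPR=\alpha(\alpha^{-1}\Lambda+hX)\Lambda^{-1}$. The middle factor has the Hermitian part

$$
\mathcal H=\operatorname{Re}(\alpha^{-1})\Lambda+\tfrac h2S\operatorname{diag}(v^\circ)S^T\ \ge\ \omega_1\big(I+hS\operatorname{diag}(v^\circ)S^T\big),
$$

where $\omega_1>0$ depends only on $A$ and $\Omega$. That factor can be written as $\mathcal H^{1/2}(I+\mathcal K)\mathcal H^{1/2}$ with $\mathcal K$ skew-Hermitian. Its determinant therefore has modulus at least $\det\mathcal H$; this is the Ostrowski–Taussky inequality.

Put $x_{\mathcal I}=\prod_{j\in\mathcal I}hv_j^\circ$ and $\sigma_{\mathcal I}=\det(S_{\mathcal I}^TS_{\mathcal I})$. Each $\sigma_{\mathcal I}$ is a nonnegative integer. Expanding as in (4.2), we find a constant $\omega>0$, depending only on $A$ and $\Omega$, such that

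$$
|\det(I-\alpha hPR)|\ \ge\ \omega\sum_{\mathcal I}x_{\mathcal I}\sigma_{\mathcal I}\ \ge\ \omega\Big(\sum_{\mathcal I}x_{\mathcal I}^2\sigma_{\mathcal I}\Big)^{1/2}=\omega\det(I+h^2PP^T)^{1/2}.
$$

This is (D). □

The proof also shows that $\Lambda^{-1/2}\bar J\Lambda^{1/2}$ is the sum of a uniformly bounded matrix and a matrix with negative semidefinite symmetric part. The real parts of the eigenvalues of $\bar J$ are therefore uniformly bounded above, and Corollary 4.1 applies to these systems as well. The constants do depend on $\Omega$; we make no claim of uniformity as concentrations tend to zero.
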